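# A Short Proof of Danao's Theorem on Isotone Solutions of the Parametric Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danao proved that a real square matrix $M$ is a P-matrix iff, for every $p$, all complementary maps of the problem $w = Mz+\alpha p$, $w\ge 0$, $z\ge 0$, $w^Tz=0$, $\alpha\ge 0$ are isotone. This note proves the theorem from the definitions and two elementary determinant identities. Each implication takes one short computation, and neither uses complementary cones or any existence or uniqueness theorem. When $M$ is not a P-matrix, the proof gives a formula for a vector $p$ at which isotonicity fails.

**Keywords.** Parametric linear complementarity problem; isotonicity; P-matrices; adjugate

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. A *complementary solution* of the linear complementarity problem LCP$(q,M)$ is a pair $(w;z)$ of vectors in $\mathbb R^n$ with

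$$w=Mz+q,\qquad w\ge 0,\qquad z\ge 0,\qquad w^Tz=0. \tag{1}$$

We write $C(q,M)$ for the set of these pairs. Replacing $q$ by $q+\alpha p$, where $p\in\mathbb R^n$ is fixed and $\alpha$ runs over $[0,\infty)$, gives the parametric problem PLCP$(q+\alpha p,M)$.

Motivated by structural mechanics, Maier [12] asked when $z$ is nondecreasing in $\alpha$. Cottle [2] gave an answer for *P-matrices*, the matrices whose principal minors are all positive.

**Theorem 1.1.** (Cottle [2]) For a P-matrix $M$, the solution $z(\alpha)$ is nondecreasing for all $q\ge0$ and all $p$ iff no off-diagonal entry of $M$ is positive.

For a general $M$, a given value of $\alpha$ may admit many solutions or none. Kaneko [11] therefore considered *complementary maps*. Such a map assigns the $z$-component of some member of $C(q+\alpha p,M)$ to each $\alpha\ge 0$ for which this set is nonempty.

**Definition 1.1.** The PLCP$(q+\alpha p,M)$ has *isotone complementary solutions* if all its complementary maps are coordinatewise nondecreasing.

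**Remark 1.1.** The values of a complementary map can be chosen independently of one another. So the definition says exactly that

$$z\le z'\quad\text{whenever}\quad 0\le\alpha<\beta,\quad (w;z)\in C(q+\alpha p,M),\quad (w';z')\in C(q+\beta p,M).$$

In particular, it does not require solutions to exist for all $\alpha$.

Kaneko treated matrices with nonpositive off-diagonal entries. Danao [6, Theorem 3.1] then showed, with no assumption on $M$, that isotonicity for $q=0$ and every $p$ characterizes the P-matrices. A sequel [7], which we know only from its abstract, concerns nonzero $q\ge0$.

The only proof of Danao's theorem that we know is the original one. For necessity, it excludes degenerate complementary cones by a theorem of Cottle and Stone [5]. It then shows that the cones cover $\mathbb R^n$ by results of Eaves [8] and of Cottle and Dantzig [3], checks that their interiors are disjoint, and applies the partition theorem of Samelson, Thrall and Wesler [14] and Murty [13]. For sufficiency, it invokes a monotonicity criterion from [2].

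This note replaces those five cited theorems, and the lemmas of [6] that lead to them, by two direct computations. The first turns a minimal nonpositive principal minor into a violation of isotonicity. The second compares two solutions at different parameter values. We also avoid the classical theorem that $M$ is a P-matrix iff every LCP$(q,M)$ has exactly one solution, since quoting it would conceal most of the work.

## 2. Notation and Previous Results

For $x\in\mathbb R^n$, put $x_i^+=\max\{x_i,0\}$ and $x_i^-=\max\{-x_i,0\}$, so that $x=x^+-x^-$. For $S\subseteq\{1,\dots,n\}$, let $x_S$ be the subvector and $M_S$ the principal submatrix indexed by $S$. By convention, $\det M_\emptyset=1$.

We need two facts about determinants. The first is the cofactor identity for the adjugate, together with the value of its diagonal entries:

$$M_S\,\operatorname{adj}(M_S)=(\det M_S)\,I,\qquad \operatorname{adj}(M_S)_{kk}=\det M_{S\setminus\{k\}}\quad(k\in S). \tag{2}$$

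The second follows from the linearity of the determinant in each column. If $D$ is diagonal with entries $d_i$, $i\in S$, then

$$\det(M_S+D)=\sum_{J\subseteq S}\det M_J\prod_{i\in S\setminus J}d_i. \tag{3}$$

No other result is assumed, but the devices used below have earlier sources.

- Vectors $x$ with $x_i(Mx)_i\le0$ for all $i$, and the use of (3) to exclude nonzero ones for a P-matrix, go back to Fiedler and Pták [9]; see also Gale and Nikaido [10].
- Splitting such a vector into positive and negative parts, and subtracting two solutions to obtain one, are steps in the standard treatment of uniqueness [4, Section 3.3].
- Choudhury [1, Theorems B and C] uses a column of the adjugate and its two parts as test vectors for total positivity.
- Comparing one solution with a rescaling of another occurs in [6].

Our contribution is to combine these devices into a direct proof of the isotonicity theorem.

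## 3. The Main Result

**Lemma 3.1.** If $M$ is not a P-matrix, then there are a vector $p$, an index $k$, and solutions $(w;z)\in C(p,M)$ and $(w';z')\in C(2p,M)$ with $z_k>0=z'_k$.

*Proof.* Take an inclusion-minimal set $S$ with $\det M_S\le0$, and take $k\in S$. Let $x_S$ be column $k$ of $\operatorname{adj}(M_S)$, let $x_i=0$ for $i\notin S$, and put $y=Mx$. By (2) and the minimality of $S$,

$$x_k=\det M_{S\setminus\{k\}}>0,\qquad y_k=\det M_S\le0,\qquad y_i=0\quad(i\in S\setminus\{k\}).$$

Hence $x_iy_i\le0$ for every $i$, which gives $(y^+)^Tx^+=(y^-)^Tx^-=0$. Since $y=Mx$, we may define

$$p=y^+-Mx^+=y^--Mx^-. \tag{4}$$

Then $(y^+;x^+)\in C(p,M)$ and $(2y^-;2x^-)\in C(2p,M)$, while $x_k^+>0=2x_k^-$. □

**Lemma 3.2.** Let $M$ be a P-matrix and let $\alpha,\beta\ge0$. If $(w;z)\in C(\alpha p,M)$ and $(w';z')\in C(\beta p,M)$, then $\beta z=\alpha z'$.

*Proof.* Put $x=\beta z-\alpha z'$ and $y=\beta w-\alpha w'$. The terms in $p$ cancel, so $y=Mx$. Since $z_iw_i=z_i'w_i'=0$,

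$$x_iy_i=-\alpha\beta\,(z_iw_i'+z_i'w_i)\le0\quad\text{for every } i.$$

Suppose that $S=\{i\mid x_i\ne0\}$ is nonempty. Let $D$ be diagonal with entries $d_i=-y_i/x_i\ge0$, $i\in S$. Then $(M_S+D)x_S=y_S-y_S=0$, so $M_S+D$ is singular. But every term in (3) is nonnegative, and the term with $J=S$ is positive. This contradiction shows that $x=0$. □

**Theorem 3.1.** (Danao [6]) Let $M\in\mathbb R^{n\times n}$. Then $M$ is a P-matrix iff, for each $p\in\mathbb R^n$, the PLCP$(0+\alpha p,M)$ has isotone complementary solutions.

*Proof.* We use Remark 1.1. If $M$ is a P-matrix and $0\le\alpha<\beta$, then Lemma 3.2 gives $z=(\alpha/\beta)z'\le z'$. If $M$ is not a P-matrix, then Lemma 3.1 gives a vector $p$ for which isotonicity fails between the parameter values $1$ and $2$. □

## 4. Conclusion

The proof uses no limits or eigenvalues, so it is valid over any ordered field. It is also explicit: once a minimal nonpositive principal minor is known, (4) gives the offending direction $p$, which is an integer vector if $M$ has integer entries. For example, take

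$$M=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad S=\{1,2\},\qquad k=1.$$

Then $x=[1\ \ {-2}]^T$, $y=[-3\ \ 0]^T$ and $p=[-1\ \ {-2}]^T$. The two solutions of Lemma 3.1 are

$$\alpha=1:\quad w=[0\ \ 0]^T,\ \ z=[1\ \ 0]^T;\qquad\qquad \alpha=2:\quad w=[6\ \ 0]^T,\ \ z=[0\ \ 4]^T.$$

Thus $z_1$ falls from $1$ to $0$.

Finally, Theorem 3.1 remains true if only nonzero $p$ are allowed. Suppose that (4) gives $p=0$, and use the all-ones vector $e$ as the direction instead. Then $(y^+;x^+)$ is a solution at $\alpha=0$ and $(e;0)$ is a solution at $\alpha=1$, so $z_k$ again falls from a positive value to zero.
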